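# On Bayes-Optimal Neighborhood Selection for Spatial and Temporal Data with Independent Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the neighbors of one node in Gaussian graphical models indexed by region and time. The $p$ candidate neighbors are independent Gaussian variables. Edges appear and disappear by a Markov chain, about $k$ are present at a time with $1\ll k\ll p$, and each lasts for order $\log(p/k)$ periods. Each region and period supplies order $k$ observations, too few for separate estimation. For long series, we show that the Bayes risk under Hamming loss is determined by the global maximizer of an explicit function of one variable, provided that this maximizer is unique, as it generically is. A thresholding procedure attains this risk in polynomial time if the network starts empty, or if the sample size is raised by a constant factor during an initial stretch. With a stationary start and equal sample sizes, any fixed number of rounds of the procedure fails to pass the first critical point of the function. For equal coefficients, an empty start and vanishing noise, the procedure reaches the information-theoretic sample size of static sparse regression.

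*Keywords:* Spatial and Temporal Data; Neighborhood Selection; Markov Prior; Bayes Risk; Threshold Saturation.

## 1 Introduction

Gene networks change during development, and a study that follows them over regions and time periods has few samples in each. Lin, Wang, Yang and Zhao (2015) addressed this with a Bayesian version of neighborhood selection (Meinshausen and Bühlmann, 2006), linking the edge indicators of different groups by a Markov random field prior. They proved selection consistency for a single graph and supported the joint method by simulation. Two questions remain. How much of a changing neighborhood can be recovered when no group is informative by itself? Can that amount be recovered efficiently?

For a neighborhood that does not change, the second answer is believed to be negative. Consider regression with $k$ equal nonzero coefficients, unit signal variance and small noise variance $\sigma^2$. Recovery becomes possible at about
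$$n_{\rm IT}=\frac{2k\log(p/k)}{\log(1+\sigma^{-2})}$$
observations (Gamarnik and Zadik, 2022; Reeves, Xu and Zadik, 2019). Known efficient algorithms need order $k\log(p/k)$ observations however small the constant $\sigma$ is, and there is evidence that this gap is real (Bandeira et al., 2022).

In this paper we answer both questions for one node with independent Gaussian predictors. We compute the limiting Bayes risk, and we show that gradual turnover of the edges removes the computational gap once recovery can begin somewhere. Edges that have been found stop acting as noise. This exposes edges born slightly later, and recovery spreads along the time axis until it reaches the Bayes risk.

Several lines of work are related. Time-varying graphs were estimated by Zhou, Lafferty and Wasserman (2010), Kolar et al. (2010) and Fattahi and Gomez (2021). Sample sizes for a common support with varying coefficients were studied by Tran, Abramenko and Jung (2017) and Ramesh, Murthy and Tyagi (2021). Vaswani and Lu (2010) used the previous support as side information, and Ziniel and Schniter (2013) proposed message passing for Markov supports. To our knowledge, none of these papers finds the exact Bayes risk for a changing support or proves that an efficient method attains it.

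The mechanism is known in coding theory as threshold saturation (Kudekar, Richardson and Urbanke, 2011; Yedla et al., 2014). The closest results concern compressed sensing (Krzakala et al., 2012; Donoho, Javanmard and Montanari, 2013), sparse superposition codes (Rush, Hsieh and Venkataramanan, 2021) and staggered multiple access (Truhachev and Schlegel, 2019). There the coupling is engineered through the measurement matrix or the transmission schedule. Here the design has i.i.d. entries and the coupling comes from the prior. The birth time, lifetime and regions of each edge are unknown, and short-lived edges cannot be recovered. Our procedure is modeled on the adaptive successive decoder of Joseph and Barron (2014). We prove saturation by using the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma to construct an order in which the edges can be found.

Section 2 describes the model and Section 3 the procedure. Section 4 states the theorems, Section 5 gives two examples, and Section 6 concludes. The proofs are in the Supplementary Materials.

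## 2 Statistical Model and Methods

### 2.1 The neighborhood regression

A *cell* is a pair $(b,t)$ of a region $b\le B$ and a period $t\le T$. In each cell we observe an $n_t\times p$ matrix $X$ with i.i.d. $\mathcal N(0,1)$ entries and
$$Y=X\beta+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I).$$
Let $\gamma_{btj}\in\{0,1\}$ be the latent states and $S_{bt}=\{j:\gamma_{btj}=1\}$. We set $\beta_j=0$ outside $S_{bt}$, and
$$\sqrt k\,\beta_j\sim\mathcal N(\mu,\tau^2)\quad (j\in S_{bt}),\qquad \mu^2+\tau^2=1.$$
Given $\gamma$, all designs, coefficients and errors are independent. The set $S_{bt}$ is then the neighborhood of the response in the Gaussian graphical model of that cell. The case $\mu=0$ is the centered slab of Lin et al., here with a point-mass spike. The case $\tau=0$ gives equal coefficients.

### 2.2 The prior across regions and periods

Let $\rho$ be a permutation-invariant law on the nonempty subsets $R$ of the regions, and put $\theta=E_\rho|R|/B$. Independently for each $j$, the set $\{b:\gamma_{btj}=1\}$ is a Markov chain in $t$. From $\emptyset$ it jumps to $R$ with probability $\rho(R)k/(\theta pL)$. From a nonempty set it jumps to $\emptyset$ with probability $1/L$. Otherwise it stays put.

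For $B=1$ this is the temporal Markov random field of Lin et al., up to endpoint terms. Spatial sharing is described by $\rho$ in place of their pairwise interaction.

We consider two starts. Under the *stationary start*, the chains are stationary on $\mathbb Z$, and we put $c_t=1$. Under the *empty start*, they equal $\emptyset$ for $t\le0$, and we put $c_t=1-e^{-t/L}$. A cell has about $kc_t$ neighbors.

An *episode* is a maximal stay of one chain in a nonempty state $R$. Measuring time in units of $L$, it has a birth time $s$, a lifetime $\ell$ and a *volume* $V=\ell|R|/B$. It occupies $BLV$ cells, which form a *rectangle*: a set of regions times an interval of periods.

The loss of an estimator and the Bayes risk are
$$H(\hat\gamma)=\frac1{kBT}\sum_{b,t,j}|\hat\gamma_{btj}-\gamma_{btj}|,\qquad \mathcal R=\inf_{\hat\gamma}E\,H(\hat\gamma).$$
Selecting nothing has loss about one.

## 3 Model selection

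Let $\Lambda=\log(p/k)$, and let $\omega(a,v,\delta)$ be the positive root of
$$v\omega+\frac{a\tau^2\omega}{1+\tau^2\omega}=\delta. \tag{1}$$
The procedure has a tuning constant $\eta\in(0,1/2)$. Its *state* is a list of selected predictors, each with a rectangle. The list is initially empty, and each round has three steps.

1. In each cell, let $A=A_{bt}$ contain the selected predictors whose rectangles cover the cell. Put $a=\min(|A|/k,c_t)$, $v=\sigma^2+c_t-a$ and $\omega_{bt}=\omega(a,v,n_t/k)$. Compute
$$K=\frac{\tau^2}{k}X_AX_A'+vI,\qquad \tilde Y=Y-\frac{\mu}{\sqrt k}X_A\mathbf 1,\qquad e=\frac{K^{-1}\tilde Y}{\|K^{-1}\tilde Y\|}.$$
2. For each unselected $j$, put $z_{btj}=X_j'e$. Let $Q_{btj}$ be the log density ratio of $\mathcal N(\mu\sqrt{\omega_{bt}},1+\tau^2\omega_{bt})$ to $\mathcal N(0,1)$ at $z_{btj}$.
3. For each unselected $j$, find the rectangle maximizing the score $\sum Q_{btj}$. If the maximum is at least $(1+\eta)\Lambda$, add $j$ and this rectangle to the list.

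The output is $\hat\gamma_{btj}=1\{j\in A_{bt}\}$. If some $|A_{bt}|$ ever exceeds $2k$, we stop and output zero.

For fixed $B$ and $n_t=O(k)$, a round takes $O(T(kp+k^3))$ operations. This is linear in the size of the data when $k=O(\sqrt p)$.

## 4 Theoretical Properties

Per unit of time, episodes with lifetime $\ell$ and region set $R$ are born at $k$ times the rate
$$\pi(d\ell,R)=\theta^{-1}\rho(R)e^{-\ell}\,d\ell .$$
Note that $\int V\,d\pi=1$. For $0\le a\le1$, define $\nu(a)$ and $g(a)$ by
$$\int_{V>\nu(a)}V\,d\pi=a,\qquad g(a)=\pi\{V>\nu(a)\}.$$
Thus $g(a)$ is the smallest birth rate of a class of episodes that accounts for a fraction $a$ of the edges, and $g'(a)=1/\nu(a)$.

Given constants $r,\delta>0$, put
$$D(\omega)=\tfrac12\{\omega-\log(1+\tau^2\omega)\},\qquad h(a)=D\big(\omega(a,\sigma^2+1-a,\delta)\big),\qquad \psi(a)=\int_0^ah .$$
The function $h$ is positive and increasing. The results are expressed through
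$$U(a)=r\psi(a)-g(a),\qquad 0\le a\le 1 .$$
We have $U'(0+)>0$ and $U'(1-)=-\infty$. Let $a_0$ be the smallest critical point of $U$, and let $a_1\le a_2$ be its smallest and largest global maximizers.

For fixed values of the other parameters, $a_1=a_2$ for all but countably many $r$. Indeed, $\max U$ is convex in $r$ and has both $\psi(a_1)$ and $\psi(a_2)$ as subgradients.

We use the following conditions as $p\to\infty$.

- **(A)** $k\to\infty$ and $p/k\to\infty$, while $B,\rho,\mu,\tau$ and $\sigma>0$ are fixed.
- **(B)** $BL/\Lambda\to r$, and $T=\lfloor ML\rfloor$ for a constant $M>1$.
- **(C)** $n_t=\lceil\delta_0k\rceil$ for $t\le L$ and $n_t=\lceil\delta k\rceil$ for $t>L$, with constants $\delta_0\ge\delta$.
- **(D)** Either the start is empty, or it is stationary and $D(\delta_0/(1+\sigma^2))\ge\max\{h(1),2B/r\}$.

The empty start allows $\delta_0=\delta$. The second alternative in (D) holds for a large constant $\delta_0$, and it raises the total sample size by a fraction $O(1/M)$.

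**Theorem 1.** *Assume (A)–(C), with either start. For every $\varepsilon>0$ and all sufficiently large $M$,*
$$\liminf_{p\to\infty}\mathcal R\ge1-a_2-\varepsilon .$$
*If $a_1=a_2$, then also $\limsup_{p\to\infty}\mathcal R\le1-a_1+\varepsilon$.*

**Theorem 2.** *Assume (A)–(D). For every $\varepsilon>0$ there is $\eta>0$ such that, for all sufficiently large $M$, the procedure with $\lceil 2rh(1)M/\eta\rceil$ rounds satisfies*
$$\limsup_{p\to\infty}E\,H(\hat\gamma)\le1-a_1+\varepsilon .$$
*It makes $o_P(kBT)$ false selections.*

When $a_1=a_2$, the procedure therefore comes arbitrarily close to the Bayes risk. Condition (D) has no effect on the limiting Bayes risk, but the procedure needs some such condition.

**Theorem 3.** *Assume (A)–(C), a stationary start and $\delta_0=\delta$. For every $\eta$, every $M$ and every fixed number of rounds, $H(\hat\gamma)\ge1-a_0-o_P(1)$.*

## 5 Examples

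In both examples every episode covers all regions. Then $a=(1+\nu)e^{-\nu}$ and $g(a)=e^{-\nu}$, where $\nu=\nu(a)$. Limits in $\sigma$ are taken after those in $p$ and $M$.

### 5.1 Equal coefficients

Let $\tau=0$. Suppose that the number of observations per mean lifetime, $\delta kBL$, is asymptotic to $\kappa\,n_{\rm IT}$. Then
$$U(a)=\kappa\,\frac{\log\{(1+\sigma^2)/(1+\sigma^2-a)\}}{\log(1+\sigma^{-2})}-g(a).$$
As $\sigma\to0$, the first term and its derivative vanish uniformly on compact subsets of $[0,1)$. That term never exceeds $\kappa$, while $U(0)=0$ and $U(1)=\kappa-1$.

Hence $a_2\to0$ if $\kappa<1$, and no estimator improves on selecting nothing. If $\kappa>1$, then $a_1\to1$, and under (D) the procedure recovers almost every edge. The statistical and computational thresholds both equal $n_{\rm IT}$.

In contrast, $a_0\to0$ for every fixed $\kappa$. In the setting of Theorem 3, the procedure recovers almost nothing.

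### 5.2 Centered coefficients

Let $\mu=0$ and $\delta>1$. By (1), $\omega\ge(\delta-1)/(\sigma^2+1-a)$, so $\psi(1)\to\infty$ as $\sigma\to0$. On compact subsets of $[0,1)$, $\psi$ stays bounded. Thus $a_1\to1$ for every $r>0$.

Under (D) and small noise, slightly more than $k$ observations per cell therefore suffice to recover almost every edge. This holds although the signs and sizes of the coefficients are redrawn in every cell.

## 6 Conclusion

We found the limiting Bayes risk of joint neighborhood selection under a Markov prior, and showed that thresholding attains it under (D). A vanishing fraction of additional samples, placed at the start of a series, can move the procedure from almost no recovery to almost complete recovery.

The results concern independent predictors and known hyperparameters. We have not treated correlated predictors. Theorem 3 is a statement about this procedure and is not a lower bound for all efficient algorithms.

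## Supplementary Materials: Proofs

Limits are taken as $p\to\infty$ with $M$ fixed, so $T\asymp L\asymp\Lambda$. The constant $C$ depends on neither $M$ nor $\varepsilon$. Constants in $O(\cdot)$ may depend on $M$, and $c>0$ may depend on both. An event is *rare* if its probability is at most $e^{-ck\Lambda}$. The *window* is the set of periods $1,\dots,T$.

**Lemma 1.** *With probability tending to one, the following hold for the episodes that meet the window.*

*(i) Uniformly over $R$ and convex sets of pairs $(s,\ell)$, their number is $k$ times the measure under $ds\,\pi(d\ell,R)$, plus $o(k)$. Under the empty start the measure is restricted to $s>0$.*

*(ii) Only $o(k)$ of them belong to predictors with more than one such episode.*

*Proof.* The number of such episodes for one predictor has second moment $O(k/p)$, and its second factorial moment is $O(k^2/p^2)$. The latter gives (ii).

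The mean counting measure, divided by $k$, converges weakly to the stated finite measure, because geometric lifetimes rescale to exponential ones. Counts have variance $O(k)$ by independence, so the empirical measure converges weakly in probability. Weak convergence to an absolutely continuous limit is uniform over convex sets (Ranga Rao, 1962). ∎

Unless stated otherwise, we condition on chains satisfying Lemma 1. Uniformly over cells, we then have three facts.

- $|S_{bt}|=kc_t+o(k)$.
- Only $o(k)$ episodes begin or end within $o(L)$ periods of $t$.
- At most $ka+o(k)$ episodes covering the cell have $V>\nu(a)$, with equality under the stationary start. This uses the symmetry of $\rho$.

Also, $|\gamma|/(kBT)$ has bounded second moment, where $|\gamma|=\sum\gamma_{btj}$. So the bounds in probability below give bounds in expectation.

**Lemma 2.** *Let $K=\tau^2X_AX_A'/k+vI$ have order $n$. Let $a=|A|/k$, $v$ and $d=n/k$ be bounded, with $v$ and $d$ bounded away from zero. Put $\omega=\omega(a,v,d)$ and*
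$$F(a,v,d)=a\log(1+\tau^2\omega)+d\log(d/\omega)+v\omega-d .$$
*Uniformly in these parameters, $|\operatorname{tr}K^{-1}-k\omega|$ and $|\log\det K-kF|$ have mean $o(k)$, and each exceeds $\varepsilon k$ with probability at most $e^{-ck}$.*

*Proof.* The limits are the Stieltjes and Shannon transforms of the Marchenko–Pastur law (Tse and Hanly, 1999; Verdú and Shamai, 1999). Convergence along every convergent parameter sequence gives uniformity. Both $\operatorname{tr}K^{-1}$ and $\log\det K$ are $O(1)$-Lipschitz in $X_A$ for the Frobenius norm, so Gaussian concentration applies. ∎

By (1), $\partial_aF=\log(1+\tau^2\omega)$ and $\partial_vF=\omega$. Therefore
$$\tfrac12(\partial_a-\partial_v)F=-D(\omega). \tag{2}$$

**Lemma 3.** *Let $W_{bt}\ge0$ be independent, with $Ee^{c_0W_{bt}}\le e^{Ck}$ for a fixed $c_0>0$. Suppose that $P(W_{bt}>\varepsilon k)\le e^{-ck}$ for every $\varepsilon>0$ and all large $p$, uniformly over cells. Then $\{\sum W_{bt}>\varepsilon k\Lambda\}$ is rare for every $\varepsilon>0$.*

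*Proof.* For a small constant $\lambda>0$, the Cauchy–Schwarz and Jensen inequalities give
$$Ee^{\lambda W_{bt}}\le e^{\lambda\varepsilon k}+e^{\lambda Ck/c_0-ck/2}\le e^{2\lambda\varepsilon k}.$$
Hence $P(\sum W_{bt}>3\varepsilon kBT)\le e^{-\lambda\varepsilon kBT}$. Rescale $\varepsilon$. ∎

Call a state *$\zeta$-accurate* if all but $\zeta k$ of its predictors have three properties: exactly one episode meets the window, the region set is correct, and both endpoints are within $\zeta L$ of those of the episode clipped to the window.

**Lemma 4.** *Let $\zeta\to0$. With probability tending to one, the following hold simultaneously for all $\zeta$-accurate states.*

*(i) The state after one more round is $o(1)$-accurate.*

*(ii) For all but $o(k)$ unselected predictors with exactly one episode, the maximal score is $\sum D(\omega_{bt})+o(\Lambda)$, summed over the cells of that episode in the window.*

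*Proof.* There are $O(k)$ predictors with an episode and at most $2^BT^2$ rectangles. So the number of $\zeta$-accurate states is at most
$$(2^BT^2+1)^{O(k)}\sum_{i\le\zeta k}\binom pi=e^{o(k\Lambda)} .$$
It suffices to fix a state and $\varepsilon>0$, and to prove both claims with errors of relative size $O(\varepsilon)$ outside a rare event.

**Coupling in one cell.** Write $S=S_{bt}$, $N=S\setminus A$ and $\omega=\omega_{bt}$. Accuracy gives
$$|A\setminus S|=o(k),\qquad |A|/k=a+o(1),\qquad \sigma^2+|N|/k=v+o(1).$$
For $j\notin A\cup S$, put $z_j^\circ=z_j$. These variables are independent standard normal given $Y$ and the columns in $A\cup S$.

If $N\ne\emptyset$, let $\xi=\sqrt k\beta_N$, $\bar\xi=\xi/\|\xi\|$ and $\chi=X_N\bar\xi$. Given $\xi$, the vector $\chi$ is standard normal, and $X_N(I-\bar\xi\bar\xi')$ is independent of $(\chi,X_A,Y)$. With an auxiliary standard normal $\chi_0$, define
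$$z_N^\circ=(I-\bar\xi\bar\xi')X_N'e+\chi_0\bar\xi+\sqrt\omega\,\xi .$$
The first two terms form a standard normal vector independent of $\xi$. Thus all the $z^\circ_j$ are independent, with law $\mathcal N(\mu\sqrt\omega,1+\tau^2\omega)$ on $N$ and $\mathcal N(0,1)$ outside $A\cup S$. Moreover,
$$W:=\|z-z^\circ\|^2=(\chi'e-\chi_0-\sqrt\omega\|\xi\|)^2\le3(\|\chi\|^2+\chi_0^2+\omega\|\xi\|^2).$$
If $N=\emptyset$, then $W=0$. This verifies the moment condition of Lemma 3.

Now condition on $X_A$ and $\xi$. The pair $(\chi,\tilde Y)$ is Gaussian with cross-covariance $k^{-1/2}\|\xi\|I$. The vector $\tilde Y$ has mean $-\mu k^{-1/2}X_{A\setminus S}\mathbf 1$ and covariance
$$K-\frac{\tau^2}kX_{A\setminus S}X_{A\setminus S}'+\Big(\sigma^2+\frac{\|\xi\|^2}k-v\Big)I .$$
Except with probability $e^{-ck}$, the mean has norm at most $\varepsilon\sqrt k$ and the last coefficient is at most $\varepsilon$ in absolute value. The subtracted matrix has rank $o(k)$ and lies between $0$ and $K$.

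It follows that $K^{-1}\tilde Y$ has a covariance of bounded norm and of trace $\operatorname{tr}K^{-1}+O(\varepsilon k)$. Lemma 2 and Bernstein's inequality for Gaussian quadratic forms give, except with probability $e^{-ck}$,
$$\|K^{-1}\tilde Y\|^2=k\omega+O(\varepsilon k),\qquad \chi'K^{-1}\tilde Y=\sqrt k\,\omega\|\xi\|+O(\varepsilon k).$$
Since $\omega$ is bounded away from zero and infinity, $\chi'e=\sqrt\omega\|\xi\|+O(\varepsilon\sqrt k)$. So Lemma 3 applies to the variables $W$.

**Predictors with one episode.** Let $Q^\circ$ be the score computed from $z^\circ$. Then
$$|Q-Q^\circ|\le C|z-z^\circ|(1+|z|+|z^\circ|).$$
Over all cells and the $O(k)$ unselected predictors with one episode, $\sum(z^\circ)^2=O(k\Lambda)$ outside a rare event. By Lemma 3 and Cauchy–Schwarz, $\sum|Q-Q^\circ|\le\varepsilon^2k\Lambda$ outside a rare event. Hence all but $\varepsilon k$ of these predictors have $\sum_{b,t}|Q_{btj}-Q^\circ_{btj}|\le\varepsilon\Lambda$.

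For each $j$, some rectangle sum of $Q^\circ$ deviates from its mean by $\varepsilon\Lambda$ with probability at most $e^{-c\Lambda}$. These events are independent over $j$. The probability that $\varepsilon k$ of them occur is at most $2^{O(k)}e^{-c\varepsilon k\Lambda}$, so this too is rare.

For every remaining $j$, all rectangle scores are within $2\varepsilon\Lambda$ of the corresponding sums of $EQ^\circ$. We have $EQ^\circ=D(\omega_{bt})\ge1/C$ inside the episode and $EQ^\circ\le-1/C$ outside it. This proves (ii). It also shows that the best rectangle differs from the clipped episode in $O(\varepsilon L)$ cells.

If $j$ is selected, its clipped episode lasts at least $L/C$ periods. For small $\varepsilon$, the region set is then correct and the endpoints are within $O(\varepsilon L)$.

**Other predictors.** Only $o(k)$ predictors have several episodes. An unselected predictor with none has $Ee^{Q_{btj}}=1$, independently over cells. It is selected with probability at most $2^BT^2e^{-(1+\eta)\Lambda}$, independently of the others. The probability that $\varepsilon k$ of them are selected is at most
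$$\Big(\frac{ep}{\varepsilon k}\,2^BT^2e^{-(1+\eta)\Lambda}\Big)^{\varepsilon k}\le e^{-\varepsilon\eta k\Lambda/2}.$$
This proves (i). ∎

By induction, the state is $o(1)$-accurate after any fixed number of rounds, with probability tending to one. In particular, the stopping rule is not triggered.

The next lemma is deterministic. It provides delays $w_i$ such that an episode of type $i$ born at $s$ can be found at stage $s+w_i$, using only episodes found at earlier stages.

**Lemma 5.** *Consider types $i=1,\dots,m$ with rates $\pi_i>0$, lengths $\ell_i>0$ and widths $f_i>0$. Put $v_i=\pi_if_i\ell_i$ and $\bar a=\sum v_i\le1$. Suppose that for every set $\Gamma$ of types,*
$$r\Big\{\psi(\bar a)-\psi\Big(\bar a-\sum_{i\in\Gamma}v_i\Big)\Big\}\ge(1+2\eta)\sum_{i\in\Gamma}\pi_i . \tag{3}$$
*Then there are $w_1,\dots,w_m\ge0$ such that the function*
$$\alpha(x)=\sum_i\pi_if_i\operatorname{Leb}\{s:\ s\le x\le s+\ell_i,\ s+w_i\le0\}$$
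*satisfies, for every $i$,*
$$E_i(w):=rf_i\int_{-w_i}^{\ell_i-w_i}h(\alpha(x))\,dx\ge1+2\eta .$$

*Proof.* Let $\bar\ell=\max\ell_i$, and consider the simplex $\{w\ge0:\sum w_i=m^2\bar\ell\}$. The KKM lemma states that closed subsets $F_1,\dots,F_m$ of the simplex have a common point if every $w$ lies in some $F_i$ with $w_i>0$. We apply it to $F_i=\{E_i\ge1+2\eta\}$, which are closed by continuity.

The function $\alpha$ decreases from $\bar a$ to $0$, and almost everywhere
$$-\alpha'=\sum_i\pi_if_i\,1_{(-w_i,\,\ell_i-w_i)} .$$
If all $w_i>0$, let $\Gamma$ contain every type. Otherwise $\min w_i=0$ and $\max w_i\ge m\bar\ell$, so the ordered delays have a gap of length at least $\bar\ell$. Let $\Gamma$ contain the types above that gap.

In both cases $w_i>0$ on $\Gamma$, and the intervals $(-w_i,\ell_i-w_i)$ with $i\in\Gamma$ lie to the left of all the others. Integrating $-rh(\alpha)\alpha'$ over their union gives
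$$\sum_{i\in\Gamma}\pi_iE_i(w)=r\Big\{\psi(\bar a)-\psi\Big(\bar a-\sum_{i\in\Gamma}v_i\Big)\Big\}.$$
By (3), $w\in F_i$ for some $i\in\Gamma$. ∎

### Proof of Theorem 1

Let $\gamma'$ be a draw from the posterior, and let $O=\gamma\wedge\gamma'$ be its overlap with the truth. Unconditionally, $(\gamma,\gamma')$ is exchangeable. If $m$ is the posterior mean of an indicator, then $\min(m,1-m)\ge m(1-m)$ gives
$$kBT\,\mathcal R\ge E|\gamma|-E|O| . \tag{4}$$
We locate $O$ by comparing $Z=\sum_{\gamma'}P(\gamma')p(Y\mid X,\gamma')$ with the partial sums $Z_O$ over configurations having overlap $O$.

With probability tending to one, $\gamma'$ has $O(k)$ episodes. The overlap is then a union of $O(k)$ rectangles attached to the $O(k)$ predictors active in $\gamma$. It therefore lies in a family $\mathcal O$, determined by $\gamma$, of size $e^{o(k\Lambda)}$.

Put $a_{bt}=\min(|O_{bt}|/k,c_t)$, and define
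$$\phi_t(a)=\tfrac12F(a,\sigma^2+c_t-a,n_t/k)+\frac{n_t}{2k}\log(2\pi e),\qquad \Phi=-k\sum_{b,t}\phi_t(0).$$
By (2), condition (C) and the smoothness of $\omega$,
$$|\phi_t(0)-\phi_t(a)-\psi(a)|\le Ce^{-t/L}+o(1). \tag{5}$$

**Likelihood of a given overlap.** Fix $O\in\mathcal O$. Let $q_O$ be the density of $Y$ given $\gamma$ and the columns indexed by $O$. Let $P_O$ be the prior probability of the configurations having overlap $O$ with $\gamma$.

For such a configuration $\gamma'$, the likelihood involves only the columns in $O$ and columns that are independent of $Y$ and of those in $O$. Hence $E\{p(Y\mid X,\gamma')/q_O\}=1$. By Markov's inequality, with probability tending to one,
$$Z_O\le P_O\,q_O\,e^{o(k\Lambda)}\quad\text{for all }O\in\mathcal O. \tag{6}$$

In one cell, $q_O$ is a mixture over $v\ge\sigma^2$ of the normal densities with mean $\mu X_O\mathbf 1/\sqrt k$ and covariance $K_v=\tau^2X_OX_O'/k+vI$. Given also $\beta_{S\setminus O}$, the true value is $v_0=\sigma^2+\|\beta_{S\setminus O}\|^2$. It is within $\varepsilon$ of $\sigma^2+c_t-a_{bt}$, except with probability $e^{-ck}$.

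For each $v$, the conditional mean of the log density is at most $-\frac12\log\det(2\pi eK_{v_0})$. By Bernstein's inequality and Lemma 2, the log density is at most $-k\phi_t(a_{bt})+O(\varepsilon k)$, except with probability $e^{-ck}$.

This bound is uniform in $v$. For $v$ above a large constant, the determinant alone gives it. Otherwise, round $v$ up to a grid of mesh $\varepsilon$, which lowers the log density by at most $O(\varepsilon k)$.

The log density never exceeds $Ck$. Apply Lemma 3 to its excess over $-k\phi_t(a_{bt})$, take a union bound over $\mathcal O$, and use (5). With probability tending to one,
$$\log q_O\le\Phi+k\sum_{b,t}\psi(a_{bt})+Ck\Lambda\quad\text{for all }O\in\mathcal O. \tag{7}$$

**Prior cost of a given overlap.** If $O$ involves $J$ predictors, then $P_O\le\{O(k/p)\}^J$. Put
$$g_{bt}=\frac1k\sum_{j\in O_{bt}}\frac1{V_j},$$
where $V_j$ is the volume of the true episode covering the cell. An episode has $BLV_j$ cells, so Lemma 1(ii) gives $J\ge\frac k{BL}\sum g_{bt}-o(k)$.

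For a given $|O_{bt}|$, the sum $g_{bt}$ is smallest when $O_{bt}$ contains the largest volumes. Thus Lemma 1 gives
$$g_{bt}\ge g(a_{bt})-o(1) \tag{8}$$
uniformly. Combining the bound on $P_O$ with (6) and (7),
$$\log Z_O\le\Phi+\frac kr\sum_{b,t}\{r\psi(a_{bt})-g_{bt}\}+Ck\Lambda . \tag{9}$$

**The normalizing constant.** Let $G=G(\gamma)$ list the predictors that have exactly one episode in the window and whose clipped volume exceeds $\nu(a_1)$, together with their rectangles. By Lemma 1, the list has at most $k\{Mg(a_1)+C\}$ members, and
$$|G_{bt}|/k\ge a_1-Ce^{-t/L}-Ce^{-(T-t)/L}-o(1).$$
Each listed path has prior probability at least $ck/(pL^2)$. Each other predictor is unlisted with probability $1-O(k/p)$. So the realized value of $G$ has
$$\log P(G)\ge-k\Lambda\{Mg(a_1)+C\}.$$

Clearly $Z\ge P(G)\,p(Y\mid X,G)$. Let $\tilde q$ be the product over cells of the normal densities with mean $\mu X_A\mathbf 1/\sqrt k$ and covariance $K$ from Section 3, with $A=G_{bt}$. Unconditionally, $E\{\tilde q/p(Y\mid X,G)\}\le1$. Hence $\log p(Y\mid X,G)\ge\log\tilde q-O_P(1)$.

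In each cell, given $X_A$ and $\beta_{S\setminus A}$, the residual $\tilde Y$ is centered normal with covariance $K+(v_0-v)I$, where $E|v_0-v|=o(1)$. So $E|\tilde Y'K^{-1}\tilde Y-n_t|=o(k)$. Lemma 2, (5) and Markov's inequality give $\log\tilde q\ge\Phi+kBT\psi(a_1)-Ck\Lambda$ with probability tending to one. Therefore
$$\log Z\ge\Phi+\frac krBT\max U-Ck\Lambda . \tag{10}$$

**The lower bound.** Compare (9) with (10) and sum over $\mathcal O$. With probability tending to one, the overlap of the posterior draw satisfies
$$\frac1{BT}\sum_{b,t}\Big[\{\max U-U(a_{bt})\}+\{g_{bt}-g(a_{bt})\}\Big]\le\frac CM . \tag{11}$$
The second term is at least $-o(1)$ by (8). The first is nonnegative, and it is bounded away from zero when $a_{bt}\ge a_2+\varepsilon/4$. For large $M$, the average of the $a_{bt}$ is thus at most $a_2+\varepsilon/2$. Since $E|\gamma|/(kBT)\ge1-1/M-o(1)$, the first claim follows from (4).

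**The upper bound.** Suppose that $a_1=a_2$. In this paragraph, limits are in probability as $p\to\infty$ and then $M\to\infty$. By (8) and (11), the averages of $|a_{bt}-a_1|$ and of $g_{bt}-g(a_1)$ tend to zero.

Let $G^\circ_{bt}=\{j\in S_{bt}:V_j>\nu(a_1)\}$. By Lemma 1, the averages of its normalized size and of its normalized sum of $1/V_j$ tend to $a_1$ and $g(a_1)$. Also $|G\triangle G^\circ|/(kBT)\to0$. In each cell,
$$\sum_{O\triangle G^\circ}\Big|\frac1{V_j}-\frac1{\nu(a_1)}\Big|=\sum_{O}\Big(\frac1{V_j}-\frac1{\nu(a_1)}\Big)-\sum_{G^\circ}\Big(\frac1{V_j}-\frac1{\nu(a_1)}\Big).$$
The right side, summed over cells and divided by $kBT$, tends to zero. The limiting law of the volumes has no atom, so $|O\triangle G(\gamma)|/(kBT)\to0$.

By exchangeability, the same holds for $G(\gamma')$. The estimator $G(\gamma')$ therefore has the same limiting loss as $G(\gamma)$, namely $1-a_1$. ∎

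### Proof of Theorem 2

**Choice of types.** A type consists of the episodes with a given width $f_i=|R|/B$ and with lifetime in $(\ell_i,\ell_i+\eta]$, where $\ell_i\in\{\eta,2\eta,\dots\}$ and $\ell_i\le1/\eta$. Let $\pi_i$ be its rate, and discard types of rate zero. Among all sets of types, keep one that maximizes
$$r\psi\Big(\sum\pi_if_i\ell_i\Big)-(1+2\eta)\sum\pi_i .$$
Maximality gives (3) for the retained types.

The maximum is at most $U(\bar a)$, because $\sum\pi_i\ge g(\bar a)$. Taking the types with $f_i\ell_i>\nu(a_1)$ shows that its lower limit as $\eta\to0$ is at least $\max U$. We can therefore fix $\eta$ so small that $\bar a>0$ and $\bar a\ge a_1-\varepsilon/2$.

Take $w$ and $\alpha$ from Lemma 5, and put $\bar\ell=\max\ell_i$. None of these depends on $M$.

**The induction.** Let $x_0=0$ under the empty start and $x_0=1$ under the stationary start. Put
$$\Delta=\frac{\eta}{2rh(1)},\qquad y_m=m\Delta-\bar\ell .$$
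An episode of a retained type $i$, born at $s$, is *due by round $m$* if $s+\ell_i>x_0$ and $s+w_i\le y_m$.

We claim that, for $m\le M/\Delta$, all but $o(k)$ episodes due by round $m$ have been selected after that round. No episode is due by round $0$.

Suppose that the claim holds for $m$, and consider a cell with $x=t/L>x_0$. Under the stationary intensity, the due episodes that cover this cell within their first $\ell_i$ units of time have mass $\alpha(x-y_m)$. All other episodes covering the cell have total mass $1-\alpha(x-y_m)$, and the empty start only removes some of them. Accuracy and Lemma 1 give
$$u:=v-\sigma^2=|S_{bt}\setminus A_{bt}|/k+o(1)\le1-\alpha(x-y_m)+o(1). \tag{12}$$

With $v=\sigma^2+u$ and $a=c_t-u$, the left side of (1) is nondecreasing in $u$ and $c_t$, and increasing in $\omega$. Since $c_t\le1$ and $n_t/k\ge\delta$,
$$D(\omega_{bt})\ge h(\alpha(x-y_m))-o(1). \tag{13}$$
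For $0<x\le x_0$, we have $\omega_{bt}\ge\delta_0/(1+\sigma^2)$. By (D), inequality (13) holds there too, and $D(\omega_{bt})\ge2B/r$.

Now take an episode that first becomes due in round $m+1\le M/\Delta$. If $s<0$, the start is stationary and the episode covers the first $L$ periods. Its sum of $D(\omega_{bt})$ is then at least $(2-o(1))\Lambda$.

Otherwise, $[s,s+\ell_i]\subset[0,M]$ and $0<s+w_i-y_m\le\Delta$. By (13), its sum of $D(\omega_{bt})$, divided by $\Lambda$, is at least
$$rf_i\int_s^{s+\ell_i}h(\alpha(x-y_m))\,dx-o(1)\ \ge\ E_i(w)-rh(1)\Delta-o(1)\ \ge\ 1+\tfrac32\eta-o(1).$$
In both cases the sum exceeds the threshold by a constant multiple of $\Lambda$. Lemma 4(ii) completes the induction.

**The loss.** Take $m=\lfloor M/\Delta\rfloor$. We have $\alpha(x-y_m)=\bar a$ whenever $x\le y_m-\max w_i$. By (12), at most $(1-\bar a+o(1))k$ neighbors are missed in each cell, apart from a set of times whose length, in units of $L$, is bounded independently of $M$. In the remaining cells, at most $(1+o(1))k$ are missed.

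Accuracy gives $o(k)$ false selections per cell, and one further round preserves these bounds. For large $M$ we obtain $H(\hat\gamma)\le1-a_1+\varepsilon$ with probability tending to one. The stopping rule gives $H(\hat\gamma)\le2+|\gamma|/(kBT)$, so the bound passes to the expectation. ∎

### Proof of Theorem 3

We show by induction that all but $o(k)$ selected predictors have an episode with $V>\nu(a_0)$.

If this holds before a round, then accuracy and Lemma 1 give $|A_{bt}|\le(a_0+o(1))k$ in every cell. Hence $D(\omega_{bt})\le h(a_0)+o(1)$. By Lemma 4, all but $o(k)$ newly selected predictors satisfy
$$rV\{h(a_0)+o(1)\}\ge1+\eta-o(1).$$
Since $U'(a_0)=0$, we have $rh(a_0)\nu(a_0)=1$, and so $V>\nu(a_0)$.

After any fixed number of rounds, each cell thus has at most $(a_0+o(1))k$ selected predictors and $(1+o(1))k$ true neighbors. ∎
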